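# HOW MANY CONTINUOUS INDICES ARE NEEDED TO RECOGNIZE EFFICIENCY IN DATA ENVELOPMENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charnes, Cooper and Thrall showed that the optimal value of one linear program tells whether a Decision Making Unit (DMU) is efficient. That value is a discontinuous function of the data. We ask how many continuous functions are needed in its place, if the answer must always be exact but may be read from their values by any rule. Consider positive data on $n\ge5$ pairwise nonproportional DMUs with $m$ inputs and $s$ outputs, $m+s\ge4$. The least number needed for one given DMU has order $n\min(n,m+s)$, and differs from $(n-1)(m+s-2)$ by less than $(m+s)^2/2$. If the functions may be chosen sequentially, the least number is the binary logarithm of this, up to an additive constant. We also find the price of admitting zero data. One continuous function decides scale efficiency for positive data, whereas for nonnegative data and fixed $s\ge m\ge2$ the least number is $2(m-1)n+O(1)$.

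**KEYWORDS:** Borsuk–Ulam theorem, classification of DMUs, continuity of efficiency measures, lower bounds, multiplier sets, zero data.

## 1. BACKGROUND AND INTRODUCTION.

Charnes, Cooper and Thrall [2], referenced below as CCT, divide the DMUs of Data Envelopment Analysis (DEA) into the classes $E, E', F, NE, NE', NF$. The first two contain the efficient DMUs. Members of $F$ have radial score one but have slack. The last three classes make up the set $N$ of DMUs with score below one.

Theorem 19 of CCT separates $E\cup E'$, $F$ and $N$ by the value of a single linear program, with no non-Archimedean constant. See [7] for a later classification model. This value can jump under arbitrarily small changes in the data. One would prefer to report a few continuous scores which together convey the same information.

We show that this is impossible. When $n$ is large in comparison with $m+s$, any such report needs nearly $m+s-2$ numbers for every DMU in the sample, merely to settle the status of one of them. With 100 DMUs, three inputs and three outputs, the least number lies between 380 and 397. If each score may be selected after the earlier ones are seen, it is exactly 9. The principal results are Theorem 3 on efficiency, Theorem 4 on slack in a named input, and Theorem 5 on zero data.

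The closest earlier results that we know are those of Russell [8] and Russell and Schworm [9], by which a single index that signals efficiency by taking a prescribed value cannot be continuous. Scheel and Scholtes [10] exhibit jumps of radial DEA measures and give conditions for their continuity. These results concern one index at a time. We know of no earlier lower bound that grows with the size of the problem.

Our methods have two sources. Degrees of discontinuity have been studied through chains of closed sets and nested limits by Hertling [4] and Ziegler [12], and the chains go back to Hausdorff (see [5, §22.E]). The ladders of Section 5 are continuous versions of such nested limits. For the different problem of approximating a vector from continuous measurements, the use of the Borsuk–Ulam theorem is standard. Krieg, Novak and Ullrich [6] obtained a logarithmic sequential upper bound for that problem by bisection with distance functions, and Ullrich [11] obtained a logarithmic lower bound. Our main step is the construction of DEA data whose class changes almost once for every available degree of freedom.

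**Example.** Each of four DMUs produces one unit of output from the following inputs, where $0\le a,b\le1$.

| DMU | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_{1j}$ | $5-a$ | 5 | 5 | 5 |
| $x_{2j}$ | $7+b$ | 6 | 4 | 5 |
| $x_{3j}$ | 3 | 4 | 6 | 5 |

Input multipliers give DMU$_4$ the best ratio exactly when $v_2=v_3$ and $av_1\le bv_2$. Hence DMU$_4$ is in $E'$ when $a=b=0$. It passes to $F$ when $a$ becomes positive, and returns to $E'$ when $b$ does. We will show that each change in such a succession costs one continuous index.

## 2. DATA SPACES AND INDICES.

A data domain consists of $n\ge2$ DMUs with nonnegative, nonzero input vectors $x_j\in\mathbb R^m$ and output vectors $y_j\in\mathbb R^s$. As in CCT, it is *reduced* if no two of the vectors $(x_j,y_j)$ are proportional. We fix $n,m,s$, evaluate DMU$_o$ with $o=n$, and put

$$k=n-1,\qquad q=m+s-2 .$$

Three spaces of domains will occur, each with its Euclidean topology:

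- $\mathcal P$, the domains with all entries positive;
- $\mathcal D_0$, the reduced domains, with zeros allowed;
- $\mathcal D=\mathcal P\cap\mathcal D_0$.

The radial score of DMU$_o$ is

$$\theta^*=\min\Big\{\theta:\ \sum_j\lambda_jx_j\le\theta x_o,\ \ \sum_j\lambda_jy_j\ge y_o,\ \ \lambda\ge0\Big\},\tag{1}$$

and its normalized multiplier set is

$$M_o=\{(u,v)\ge0:\ u^Ty_o=v^Tx_o=1,\ \ v^Tx_j\ge u^Ty_j\text{ for all }j\}.\tag{2}$$

By duality, $\theta^*=1$ iff $M_o\neq\emptyset$. DMU$_o$ is then *scale efficient*, and otherwise it is in $N$. It is *efficient* if $M_o$ contains a positive vector, and is in $F$ if it is scale efficient but not efficient. On $\mathcal D$, an efficient DMU$_o$ is in $E$ if $\dim M_o=q$ and in $E'$ otherwise. A member of $N$ is in $NE$, $NE'$ or $NF$ according to the class of its projection $(\theta^*x_o,y_o)$ when this is adjoined to the domain.

An *index* is any continuous real function on the data space under consideration. For a yes-or-no question about the domain, let $\kappa$ be the least number of indices such that any two domains with the same index values have the same answer. No condition is placed on the rule that converts values into answers.

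Let $\kappa_{\rm seq}$ be the least worst-case number of evaluations when each index may be chosen, in any manner, from the exact values of its predecessors.

## 3. AN AFFINE FORMULATION.

For positive data, choose units of measurement so that all entries of DMU$_o$ equal one. The multipliers then range over the $q$-dimensional polytope

$$Q=\Big\{w=(u,v)\ge0:\ \sum_ru_r=\sum_iv_i=1\Big\}.$$

Interiors and neighborhoods will be taken in the affine hull of $Q$. Each other DMU$_j$ defines an affine function on $Q$, which we call its *form*:

$$\ell_j(w)=\sum_iv_i\frac{x_{ij}}{x_{io}}-\sum_ru_r\frac{y_{rj}}{y_{ro}},\qquad j=1,\dots,k.\tag{3}$$

Thus $M_o=\{w\in Q:\ell_j(w)\ge0\text{ for all }j\}$, and DMU$_o$ is efficient iff this set meets the interior of $Q$. Evaluation at the vertices shows that $\ell_j=0$ iff DMU$_j$ is proportional to DMU$_o$.

**Lemma 1.** *Let $k$ affine functions on $Q$ depend continuously on a parameter in a compact set. After multiplication by one positive constant, they are the forms of a continuous family in $\mathcal P$. The domain is reduced whenever the functions are distinct and nonzero.*

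Proof: The functions $v_1,\dots,v_m,u_2,\dots,u_s$ are a basis for the affine functions on $Q$. Write the $j$th given function as $\sum_ia_{ij}v_i-\sum_rb_{rj}u_r$ with $b_{1j}=0$. Put $x_{ij}=1+\sigma a_{ij}$ and $y_{rj}=1+\sigma b_{rj}$, and let all entries of DMU$_o$ be one. For small $\sigma>0$ these data are positive, and (3) gives $\sigma$ times the prescribed functions. All DMUs have the same first output, so proportional DMUs are equal. ∎

**Lemma 2.** *On $\mathcal D$ the index $\mu=\max_{w\in Q}\min_{j\le k}\ell_j(w)$ is positive, zero or negative according as DMU$_o$ is in $E$, in $E'\cup F$, or in $N$.*

Proof: Compactness of $Q$ makes $\mu$ continuous, and $\mu\ge0$ iff $M_o\ne\emptyset$. Since no form is zero, $M_o$ has dimension $q$ iff all forms are positive at some point of $Q$. ∎

The difficulty therefore lies in separating $E'$ from $F$. When $m+s=3$, one further index does this. Indeed $Q$ is then a segment, and a nonempty $M_o$ misses its interior iff $\min_j\max_Q\ell_j\le0$. The situation changes at $m+s=4$.

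## 4. THE PRINCIPAL THEOREMS.

Put

$$H=\Big\lfloor\frac{n-3}2\Big\rfloor,\qquad L=2\sum_{h=1}^H\min(2h,q),\qquad U=(n-1)\min(n-2,q)+1.\tag{4}$$

**Theorem 3. Efficiency.** *Let $n\ge5$ and $m+s\ge4$. For the question on $\mathcal D$ whether DMU$_o$ is efficient,*

$$L\le\kappa\le U,\qquad \lceil\log_2(L+1)\rceil\le\kappa_{\rm seq}\le\lceil\log_2(U+1)\rceil .$$

*The lower bounds hold even if DMU$_o$ is known in advance to belong to $E'\cup F$.*

To compare the bounds, note that $2H\ge n-4$ and $\sum_{h\ge1}\max(q-2h,0)\le(q-1)^2/4$. Hence $L\ge(n-4)q-(q-1)^2/2$, and

$$(n-1)(m+s-2)-\tfrac12(m+s)^2<\kappa\le(n-1)(m+s-2)+1.\tag{5}$$

Also $\min(2h,q)\ge(h/H)\min(2H,q)$ for $h\le H$, so that $L\ge\frac12(n-2)\min(n-4,q)$. Thus $L$ and $U$ are both within absolute constant factors of $n\min(n,m+s)$.

CCT also identify the inputs in which slack can occur. By strong complementary slackness, $M_o$ contains a vector with $v_1>0$ iff $\theta^*=1$ and no optimal solution of (1) has slack in input 1.

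**Theorem 4. A Named Slack.** *Let $m\ge2$ and let $n\ge3$ be odd. Consider the question whether $M_o$ contains a vector with $v_1>0$.*

*(a) On $\mathcal P$ we have $\kappa=(n-1)(m+s-1)$.*

*(b) On $\mathcal D$, if $m+s\ge4$, we have $(n-1)q\le\kappa\le(n-1)q+1$.*

The number in (a) is the number of parameters left in the data after units of measurement and sizes of DMUs are removed. For this question not one of them can be saved.

**Theorem 5. Zero Data.** *Let $B=\max\{\min(m,s)-1,\ \lfloor(m-1)/2\rfloor\}$. For the question on $\mathcal D_0$ whether DMU$_o$ is scale efficient,*

$$2(n-1)B\le\kappa\le2n(m-1)+2s-1 .$$

*In particular, $\kappa=2(m-1)n+O(1)$ for fixed $s\ge m\ge2$.*

Theorems 3 and 4 are proved in Sections 5 to 7, and Theorem 5 in Section 9.

## 5. PROOFS OF THE PRINCIPAL THEOREMS (PART 1).

For $t\in[0,1]^\Lambda$ put $\tau_l=t_1t_2\cdots t_l$. The *level* of $t$ is the number of positive $\tau_l$. A *ladder of length* $\Lambda$ is a continuous map from this cube into the data space such that the answer depends only on the level and differs at consecutive levels. Given a ladder, we regard indices as functions on the cube.

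**Lemma 6.** *If there is a ladder of length $\Lambda$, then $\kappa\ge\Lambda$.*

Proof: Let $f$ be a vector of $K$ indices which determines the answer. Say that $f$ *separates* two sets if their images are disjoint. If it separates two compact sets, it separates sufficiently small neighborhoods of them.

We construct boxes $R_l=\prod_{i\le l}[a_i,b_i]$, with $0<a_i<b_i\le1$, such that $f$ separates each pair of opposite facets of $R_l$ when the coordinates after the $l$th are zero. Start with the point $R_0$. Given $R_{l-1}$, choose $b_l>0$ so small that the first $l-1$ pairs of facets of $R_{l-1}\times[0,b_l]$ are still separated. The sets $R_{l-1}\times\{0\}$ and $R_{l-1}\times\{b_l\}$ have levels $l-1$ and $l$, so they are separated. They remain so when $0$ is replaced by a sufficiently small $a_l\in(0,b_l)$. This gives $R_l$.

The Borsuk–Ulam theorem states that a continuous map from the sphere $S^{\Lambda-1}$ to $\mathbb R^K$, $K<\Lambda$, takes equal values at some antipodal pair. Antipodal points on the boundary of $R_\Lambda$ lie on opposite facets. Hence $K\ge\Lambda$. ∎

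This box depends on all the indices to be evaluated, so we cannot simply apply the adaptive Borsuk–Ulam theorem of [11] to it. The sequential case needs an argument that keeps track of levels.

Let $A=\{a,\dots,b\}$ be a nonempty interval in $\{1,\dots,\Lambda\}$, and let $0<\eta\le1$. An $(A,\eta)$-*system* is a continuous map $g:[0,1]^\Lambda\to\mathbb R^A$ such that, for $i\in A$,

$$g_i(t)<0\ \text{ if }t_i=0,\qquad g_i(t)>0\ \text{ if }t_i\ge\eta .$$

A compact subset $Z$ of the cube *carries* $A$ if

(C1) every $t\in Z$ has $t_i>0$ for $i<a$ and $t_i=0$ for $i>b$;

(C2) for some $\eta$, every $(A,\eta)$-system has a zero in $Z$.

The Poincaré–Miranda theorem states that the whole cube satisfies (C2) for $A=\{1,\dots,\Lambda\}$ and $\eta=1$. So the cube carries this interval.

**Lemma 7.** *Let $Z$ carry $A$, and split $A$ into a nonempty initial interval $A'$ and a nonempty final interval $A''$. Every continuous real function $f$ on the cube is constant on some compact subset of $Z$ which carries $A'$ or $A''$.*

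Proof: Suppose not. We may assume $0\le f\le1$. Take $\eta$ from (C2), and put
$$Z'=\{t\in Z:t_i=0\text{ for }i\in A''\}.$$
For each $z\in[0,1]$, the set $Z'\cap f^{-1}(z)$ satisfies (C1) for $A'$. Hence some $(A',\eta)$-system has no zero on it. By compactness there is $\rho_z>0$ such that this system has no zero $t\in Z$ with $|f(t)-z|\le\rho_z$ and $t_i\le\rho_z$ for all $i\in A''$.

Cover $[0,1]$ by finitely many of the intervals $(z-\rho_z,z+\rho_z)$. We obtain a finite family $G$ of $(A',\eta)$-systems and a number $\eta''\in(0,\eta]$ with the following property. For every sufficiently short interval $I\subset[0,1]$, some $g^I\in G$ has no zero on

$$\{t\in Z:\ f(t)\in I,\ \ t_i\le\eta''\text{ for }i\in A''\}.\tag{6}$$

Choose $\delta>0$ so that $g_i(t)<0$ whenever $g\in G$, $i\in A'$ and $t_i\le\delta$. Put
$$Z''=\{t\in Z:t_i\ge\delta\text{ for }i\in A'\}.$$
Each set $Z''\cap f^{-1}(z)$ satisfies (C1) for $A''$. The same compactness argument gives, for every sufficiently short $I$, an $(A'',\eta'')$-system $h^I$ with no zero on

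$$Z''\cap f^{-1}(I).\tag{7}$$

We now glue over alternate intervals, a familiar device of dimension theory. Divide $[0,1]$ into at least two consecutive closed intervals $I_1,I_2,\dots$, short enough for both purposes. Those with odd subscript are disjoint, so there is a continuous partition of unity $(\chi_l)_{l\text{ odd}}$ on $[0,1]$ with $\chi_l=1$ on $I_l$. Take $(\psi_l)_{l\text{ even}}$ likewise, and put

$$g=\sum_{l\text{ odd}}\chi_l(f)\,g^{I_l},\qquad h=\sum_{l\text{ even}}\psi_l(f)\,h^{I_l}.$$

Then $(g,h)$ is an $(A,\eta)$-system, and so has a zero $t\in Z$. From $g(t)=0$ we get $t\in Z''$. From $h(t)=0$ we get $t_i<\eta''$ for $i\in A''$. Let $f(t)\in I_l$. If $l$ is odd, $t$ is a zero of $g^{I_l}$ in (6). If $l$ is even, it is a zero of $h^{I_l}$ in (7). Both are impossible. ∎

**Lemma 8.** *If there is a ladder of length $\Lambda$, then $\kappa_{\rm seq}\ge\lceil\log_2(\Lambda+1)\rceil$.*

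Proof: Suppose a procedure makes $T$ evaluations, with $2^T\le\Lambda$. Start with the cube and apply Lemma 7 to each index as it is chosen, splitting the current interval as evenly as possible. The earlier values are constant on the current set, so the next index is the same throughout that set. We finish with a set $Z$ on which all $T$ values are constant and which carries a nonempty interval $A=\{a,\dots,b\}$.

Use the systems $g_i=t_i-z_i$, with $z\in(0,\eta)^A$. They show that the projection of $Z$ on the coordinates in $A$ contains $(0,\eta)^A$, and hence its closure. Points of $Z$ projecting to $(0,\dots,0)$ and $(\eta,0,\dots,0)$ have levels $a-1$ and $a$, by (C1). The procedure gives them the same answer, which is wrong for one of them. ∎

## 6. PROOFS OF THE PRINCIPAL THEOREMS (PART 2).

We build ladders by adding terms to forms. The term added at the $l$th step has coefficient $\tau_l$. At level $l$, therefore, exactly the first $l$ steps have been made.

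The steps are grouped in *rounds*. A round uses affine functions $\xi,c_1,\dots,c_p,d,d'$, where $p\ge0$. It changes two functions $\alpha,\beta$, both initially zero, in $2p+4$ steps.

| Step | Add a positive multiple of | To |
|---|---|---|
| $1$ | $-\xi$ | $\alpha$ |
| $2i\quad(1\le i\le p)$ | $c_i$ | $\alpha$ |
| $2i+1\quad(1\le i\le p)$ | $-c_i$ | $\beta$ |
| $2p+2$ | $d$ | $\alpha$ |
| $2p+3$ | $-\xi$ | $\beta$ |
| $2p+4$ | $d'$ | $\beta$ |

**Lemma 9.** *Let $\xi,c_1,\dots,c_p$ be distinct members of an affine coordinate system with origin $w^0$. Let each of $d,d'$ be a further coordinate or the constant $1$. After an odd number of steps the system*

$$\xi>0,\qquad c_1,\dots,c_p\ge0,\qquad\alpha\ge0,\qquad\beta\ge0\tag{8}$$

*has no solution. After an even number it has solutions arbitrarily close to $w^0$ at which all unused coordinates vanish.*

Proof: After step $2i+1$, $0\le i\le p$, the inequality $\beta\ge0$ forces $c_1=\dots=c_i=0$. Then $\alpha$ equals a negative multiple of $\xi$, contrary to (8). After step $2p+3$, the conditions on $\xi$ and the $c_i$ give $\beta<0$.

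Before any step, take $\xi$ small and positive and the other coordinates zero. After step $2i$, $1\le i\le p$, take $c_i$ small and positive, $\xi$ positive and much smaller, and the other coordinates zero. Then $\alpha>0=\beta$. After step $2p+2$ or $2p+4$, take all $c_i=0$, give those of $d,d'$ which are coordinates small positive values, and take $\xi>0$ much smaller. ∎

**Lower bounds in Theorem 3.** Let $w^0$ be a relative interior point of a facet of $Q$, and let $\xi$ be the multiplier which vanishes on that facet. Then $\xi>0$ on the interior of $Q$, and every point near $w^0$ with $\xi>0$ is interior. Since $q\ge2$, we may choose affine coordinates
$$\xi,\ e,\ d_1,\dots,d_{q-2}$$
with origin $w^0$. For $j>q-2$ let $d_j$ be the constant $1$. We use the functions

$$\ell_j=(j+1)e+\varphi_j\quad(1\le j\le n-3),\qquad\ell_{n-2}=e,\qquad\ell_{n-1}=-e,\tag{9}$$

where initially every $\varphi_j$ is zero. They are all nonnegative exactly where $e=0$ and all $\varphi_j\ge0$.

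For $h=1,\dots,H$ in turn, perform a round with

$$\alpha=\varphi_{2h-1},\quad\beta=\varphi_{2h},\quad d=d_{2h-1},\quad d'=d_{2h},\quad p=\min(2h-2,q-2),\quad c_i=\varphi_i .$$

Thus functions completed in earlier rounds serve as the $c_i$ of later ones. All coefficients are polynomials in $t$. Round $h$ has $2\min(2h,q)$ steps, so there are $L$ steps in all.

By induction, a completed $\varphi_j$ with $j\le q-2$ is a positive multiple of $d_j$ plus a linear combination of $\xi,d_1,\dots,d_{j-1}$. A completed $\varphi_j$ with $j>q-2$ is positive at $w^0$. Consequently, during round $h$,
$$\xi,\ e,\ \varphi_1,\dots,\varphi_p,\ d_{p+1},\dots,d_{q-2}$$
is a coordinate system with origin $w^0$, and Lemma 9 applies.

At an odd level (8) has no solution, so DMU$_o$ is not efficient. At an even level, take a solution of (8) close to $w^0$ with $e=0$. The functions from earlier rounds which do not appear in (8) are positive there, and those not yet begun are zero. This point is interior to $Q$ and makes all of (9) nonnegative, so DMU$_o$ is efficient.

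No $\varphi_j$ involves $e$. The functions (9) therefore have distinct nonzero coefficients of $e$, and Lemma 1 gives a ladder of length $L$ in $\mathcal D$. Throughout this ladder $w^0\in M_o\subset\{e=0\}$. Hence DMU$_o$ is in $E'$ at even levels and in $F$ at odd levels. Lemmas 6 and 8 give the lower bounds. ∎

**Lower bounds in Theorem 4.** Let $w^0$ be a vertex of $Q$ with $v_1=0$. Denote the $q$ multipliers which vanish there by $\xi=v_1,c_1,\dots,c_{q-1}$. They are affine coordinates, they are nonnegative on $Q$, and near $w^0$ their nonnegativity defines $Q$.

For (a), divide $\varphi_1,\dots,\varphi_k$, initially zero, into pairs. Perform one round on each pair, with $p=q-1$ and $d=d'=1$, and let $\ell_j=\varphi_j$. Functions completed in earlier rounds are positive at $w^0$. By Lemma 9, $M_o$ contains a point with $v_1>0$ exactly at the even levels. Lemma 1 gives a ladder in $\mathcal P$ of length $(k/2)(2q+2)=k(q+1)$.

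For (b), reserve $e=c_{q-1}$, perform the rounds with $p=q-2$, and let $\ell_j=\varphi_j-je$. On $Q$ the inequality $\ell_j\ge0$ implies $\varphi_j\ge0$, while the solutions supplied by Lemma 9 have $e=0$. So the answers alternate as before. The functions $\ell_j$ are distinct and nonzero, and we obtain a ladder in $\mathcal D$ of length $kq$. Apply Lemma 6 in both cases. ∎

## 7. PROOFS OF THE PRINCIPAL THEOREMS (PART 3).

A *description of length* $K$ is a chain of $K$ closed subsets of the data space such that the answer depends only on how many of them contain the domain.

**Lemma 10.** *A description of length $K$ gives $\kappa\le K$ and $\kappa_{\rm seq}\le\lceil\log_2(K+1)\rceil$.*

Proof: Membership in a nonempty closed set is decided by the distance to it. Evaluate all these distances, or locate the domain in the chain by bisection. ∎

**Lemma 11.** *(a) Suppose the answer is yes iff $\pi(D)\in S$, where $\pi$ is a continuous map into a Euclidean space and $S$ is semialgebraic of dimension at most $g$. Then there is a description of length $g+1$.*

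*(b) Let $\nu$ map the data space to $\{0,\dots,g\}$, with each set $\{\nu\le i\}$ closed. Let $G$ be the set of domains having one specified answer. If $G\cap\{\nu=i\}$ is open in $\{\nu=i\}$ for every $i$, there is a description of length $2g+1$.*

Proof: (a) Put $S_1=S$ and $S_{i+1}=\overline{S_i}\setminus S_i$. For a nonempty semialgebraic set, this operation gives a semialgebraic set of smaller dimension [1, §2.8]. Hence $S_{g+2}=\emptyset$. The closures $\overline{S_1},\dots,\overline{S_{g+1}}$ decrease, and $S_i=\overline{S_i}\setminus S_{i+1}$. So a point is in $S$ iff it lies in an odd number of these closures. Take their inverse images under $\pi$.

(b) Put $X_i=\{\nu\le i\}$ and $Y_i=X_i\setminus(G\cap\{\nu=i\})$. The part removed is open in $X_i$, so $Y_i$ is closed. The required chain is
$$Y_0\subset X_0\subset Y_1\subset\dots\subset X_{g-1}\subset Y_g.\qquad∎$$

**Upper bounds in Theorems 3 and 4.** The $k(q+1)$ coefficients of the forms are indices which determine $M_o$. This completes Theorem 4(a).

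Fix an inner product on the affine functions on $Q$. On $\mathcal D$ no form vanishes, so each may be scaled to unit length without changing $M_o$. This maps $\mathcal D$ continuously into a product of $k$ spheres of dimension $q$. By the Tarski–Seidenberg theorem, each of our two questions defines a semialgebraic subset of that product. Lemma 11(a) gives descriptions of length $kq+1$, which completes Theorem 4(b).

For Theorem 3 we still need a description of length $k(k-1)+1$. The entries above the diagonal in the Gram matrix of the unit forms define a continuous map
$$\Gamma:\mathcal D\to[-1,1]^g,\qquad g=k(k-1)/2 .$$
By the semialgebraic triangulation theorem [1, §9.2], this cube has a finite triangulation in which the zero set of every principal minor is a union of open simplices. Let $\nu(D)$ be the dimension of the open simplex containing $\Gamma(D)$. Each set $\{\nu\le i\}$ is closed. On $\{\nu=i\}$ the simplex is locally constant, and hence so is the collection of linearly independent subsets of the forms.

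We claim that efficiency is an open condition on $\{\nu=i\}$. Let $w\in M_o$ be interior to $Q$. Among the forms vanishing at $w$, choose a basis for their span. These basis forms have a common zero, so their linear parts are independent. After a small perturbation they therefore have a common zero $w'$ close to $w$.

If the perturbation stays in $\{\nu=i\}$, the other forms that vanished at $w$ remain in their span and vanish at $w'$. The remaining forms are positive at $w'$, and $w'$ is interior to $Q$. This proves the claim.

Lemma 11(b) now gives the required description. The shorter of our two descriptions has length $U$, and Lemma 10 completes Theorem 3. ∎

## 8. SCALE INEFFICIENT DMUs.

**Corollary 12.** *Let $n\ge5$ and $m+s\ge4$. The lower bounds of Theorem 3 also hold on $\mathcal D$ for distinguishing $NE'$ from $NF$, even if it is known that $\theta^*=1/2$.*

Proof: In the ladder obtained from (9), DMU$_o$ is the midpoint of DMU$_{n-2}$ and DMU$_{n-1}$. Double its inputs. The midpoint shows that the new score is at most $1/2$. Halving any vector of the old $M_o$ gives a solution of the dual of (1) with value $1/2$. Hence $\theta^*=1/2$, and the projection is the old DMU$_o$.

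Relative to this projection, the doubled DMU has the constant form $1$. It imposes no restriction on the multipliers, and by (9) it is proportional to no other DMU. Its class is therefore $NE'$ at even levels and $NF$ at odd levels. ∎

## 9. THE COST OF ZERO INPUTS AND OUTPUTS.

Call DMU$_j$ *blocked* if it uses an input which DMU$_o$ does not use. As observed in the proof of Theorem 18 of CCT, a blocked DMU has $\lambda_j=0$ in every feasible solution of (1).

**Lower bound in Theorem 5.** Regard inputs and outputs as rows of the data matrix. An entry is *better* if it is larger in an output row or smaller in an input row.

Set aside input 1 and output 1. From the other rows choose $B$ disjoint pairs, each consisting of a *tie row* and a *blocking row*. All blocking rows are to be inputs, and the tie rows are to be either all outputs or all inputs. The definition of $B$ permits this.

Of the two rows set aside, fill the one of the kind opposite to the tie rows with ones, and call it the *constant row*. Fill the other with distinct positive numbers, DMU$_o$ having the worst. These two rows will not change, so the domain will always be reduced. All other entries start at zero.

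For each pair in turn, make the following $2(n-1)$ steps. In each, $\tau$ denotes the coefficient $\tau_l$ of the current step.

- Step $1$: give every DMU the entry $\tau$ in the tie row.
- Step $2j$, for $1\le j\le n-2$: improve the entry of DMU$_j$ in the tie row, multiplying it by $1+\tau/2$ or $1-\tau/2$ as appropriate.
- Step $2j+1$, for $1\le j\le n-2$: give DMU$_j$ the entry $\tau$ in the blocking row.
- Step $2n-2$: improve the entry of DMU$_{n-1}$ in the tie row in the same way, and give DMU$_o$ the entry $\tau$ in the blocking row.

These data are continuous in $t$. In the rows of every completed pair, DMU$_o$ has positive entries and DMU$_{n-1}$ has strictly better ones.

After an odd step, every unblocked DMU agrees with DMU$_o$ in the current tie row and in the constant row. One of these rows is an output and the other an input. So (1) gives $1\le\sum_j\lambda_j\le\theta$, and $\theta^*=1$.

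After step $2j$ with $j\le n-2$, take the convex combination of DMU$_{n-1}$ and DMU$_j$ with a small positive weight on the latter. Initially, and after step $2n-2$, take DMU$_{n-1}$ alone. In each case the resulting activity uses only inputs used by DMU$_o$, agrees with it in the constant row, and is strictly better in every other row where DMU$_o$ is positive. If the constant row is an output, this gives $\theta^*<1$. If it is an input, scaling the activity down slightly does so.

We have a ladder of length $2(n-1)B$, and Lemma 6 applies. ∎

**Upper bound in Theorem 5.** Let $a$ and $b$ be the numbers of positive inputs and outputs of DMU$_o$, and let $c$ be the number of blocked DMUs. Put

$$\nu=n(a-1)+(b-1)+c .$$

Since $c\le n-1$, and $c=0$ when $a=m$, we have $0\le\nu\le n(m-1)+s-1$.

Positive entries stay positive under small perturbations. If $a$ increases, $\nu$ increases. If $a$ does not, every blocked DMU stays blocked and $b$ cannot decrease. Thus the sets $\{\nu\le i\}$ are closed. Moreover, on $\{\nu=i\}$ both the zero pattern of DMU$_o$ and the set of blocked DMUs are locally constant.

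Suppose $(\lambda,\theta)$ is feasible in (1) with $\theta<1$. Choose $\varepsilon>0$ and $\theta'$ with $(1+\varepsilon)\theta<\theta'<1$. Then $((1+\varepsilon)\lambda,\theta')$ satisfies strictly every constraint in whose row DMU$_o$ is positive. For nearby data in $\{\nu=i\}$ these constraints continue to hold. The other constraints hold because $\lambda$ is supported on unblocked DMUs and outputs are nonnegative.

Hence the condition $\theta^*<1$ is open on $\{\nu=i\}$. Lemmas 11(b) and 10 give $\kappa\le2n(m-1)+2s-1$. ∎

## 10. CONCLUDING REMARKS.

For positive reduced data, one continuous index separates $E$, $E'\cup F$ and $N$. Separating $E'$ from $F$ takes on the order of $n\min(n,m+s)$ indices once $n\ge5$ and $m+s\ge4$. The economy of the one-number test of CCT thus depends on its discontinuity. When zeros are admitted, a comparable difficulty can arise for scale efficiency itself.

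These are worst-case results about exact classification. The ladders use exact ties among DMUs, as any example in $E'\cup F$ must, and we make no claim about approximate classification or running time. The exact value of $\kappa$ in Theorem 3 remains open. Our bounds differ by less than $(m+s)^2/2$, and their ratio tends to two as $n\to\infty$ with $m+s\ge n$.

## REFERENCES

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] A. Charnes, W.W. Cooper and R.M. Thrall, "A Structure for Classifying and Characterizing Efficiencies and Inefficiencies in Data Envelopment Analysis," Center for Cybernetic Studies, The University of Texas at Austin, revision of September 1986. Theorem numbers refer to this report. A later version is in *Journal of Productivity Analysis* 2 (1991), 197–237.

[3] A. Charnes, W.W. Cooper and E. Rhodes, "Measuring the Efficiency of Decision Making Units," *European Journal of Operational Research* 2 (1978), 429–444. This is the source of program (1).

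[4] P. Hertling, "Topological Complexity with Continuous Operations," *Journal of Complexity* 12 (1996), 315–338.

[5] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[6] D. Krieg, E. Novak and M. Ullrich, "How Many Continuous Measurements Are Needed to Learn a Vector?" arXiv:2412.06468.

[7] M. Mehdiloozad, M.B. Ahmadi and B.K. Sahoo, "On Classifying Decision Making Units in DEA: A Unified Dominance-Based Model," arXiv:1508.01643.

[8] R.R. Russell, "Continuity of Measures of Technical Efficiency," *Journal of Economic Theory* 51 (1990), 255–267.

[9] R.R. Russell and W. Schworm, "Properties of Inefficiency Indexes on ⟨Input, Output⟩ Space," *Journal of Productivity Analysis* 36 (2011), 143–156.

[10] H. Scheel and S. Scholtes, "Continuity of DEA Efficiency Measures," *Operations Research* 51 (2003), 149–159.

[11] M. Ullrich, "A Borsuk-Ulam Theorem for Adaptive Continuous Measurements," arXiv:2610.33781.

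[12] M. Ziegler, "Real Computation with Least Discrete Advice: A Complexity Theory of Nonuniform Computability," arXiv:0811.3782.
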